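\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{M.\arabic{assumption}}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Fb}{\bar F}
\newcommand{\as}{\alpha^\star}

\title{Measuring tail risk with unit-root predictors: Localization of the exceedances, random optimal rates and spurious selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop a limit theory for regressions of the tail index on unit-root predictors when the threshold diverges. Losses have Pareto-type tails with second-order exponent $b$ and an unspecified, stochastically bounded scale. The predictors have i.i.d.\ innovations with more than two moments, which may depend on the loss shocks. Three results concern a shape equation with only unit-root predictors, at least one of them active. First, under a regularity condition on the scale, the exceedances concentrate on about $T/\log^2T$ dates around the peak of tail risk, and the rescaled information matrix converges to a functional of a Bessel process. Second, the local minimax rate for the slopes is $\log T\,(\log^2T/T)^{b/(\as+2b)}$, where $\as$ is the smallest tail index along the realized path. This is a random power of $T$. The lower bound holds with exogenous predictors, and one data-driven threshold attains it when $b$ is known. Third, for Student losses, selection by $t$-ratios based on the $T^a$ largest losses retains every irrelevant predictor with a limiting probability that can lie strictly between zero and one. In contrast, the data-driven threshold selects consistently. If it is raised slightly and the scale is regular, Wald statistics are asymptotically chi-square despite endogeneity. These last two results also allow i.i.d.\ predictors with a density bounded below on a cube.
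\end{abstract}

\section{Introduction}

Risk managers and regulators want to know which market conditions make extreme losses more severe. The natural candidates, measures of volatility and liquidity, are highly persistent. \citet{HST} therefore let unit-root predictors drive the shape of a generalized Pareto distribution (GPD), and study estimation and variable selection in that model. Their theory takes the GPD to be exact and the exceedance rate to be fixed. Extreme value theory, however, justifies the GPD only as the threshold diverges. This paper asks what can be learned about persistent drivers of tail risk in that limit.

To our knowledge, existing results do not cover this question. Tail index regression with a diverging threshold was introduced by \citet{WT} for independent data, and extended to weakly dependent data by \citet{NRS} and to many covariates by \citet{STW}. \citet{dHZ} and \citet{LP} let the index be a smooth deterministic function of time. Closest to our work, \citet{Yang} shows that the covariates of extreme observations concentrate where the tail index is smallest, so that the usual rank condition fails and convergence is slower. With integrated predictors the location of this minimum, its depth and the time spent near it are all random, even in the limit. A further concern is endogeneity, which distorts tests on persistent predictors at a fixed quantile level \citep{Lee,MSK}.

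We work with Pareto-type tails whose second-order term decays with exponent $b$, and with predictors whose innovations are i.i.d.\ with more than two moments. No parametric model is imposed on the scale. We obtain four results. The second, the third and the negative part of the fourth assume that the shape equation has only unit-root predictors, at least one of them active.

(i) \emph{Endogeneity disappears in the tail.} If the scale is regular and the threshold is high enough to remove the bias, Wald statistics are asymptotically chi-square. This holds for any contemporaneous dependence between loss shocks and predictor innovations, and uniformly over bounded coefficients.

(ii) \emph{The exceedances localize.} With a regular scale, they gather on about $T/\log^2T$ dates. With $N$ exceedances and negligible bias, the slopes converge at speed $\sqrt N/\log(T/N)$ to a mixed normal law driven by a three-dimensional Bessel process.

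(iii) \emph{The optimal rate is a random power of $T$.} One might blame localization on the use of a single threshold. We show that no estimator, whatever thresholds it uses, has a better local minimax rate than one based on a single data-driven threshold. That threshold requires $b$, but not the random exponent.

(iv) \emph{Fixing the number of exceedances is unsafe.} For Student losses and $N=\lfloor T^a\rfloor$, selection by $t$-ratios asymptotically returns either the true model or the full model, according to the path of the active predictors. The data-driven threshold always returns the true model in the limit.

The Bessel limit of a Brownian path near its maximum is classical \citep{Den,AGP}. The random measure in (ii) is of the type found by \citet{Gol} for random walks in a random environment. Our lower bound starts from the idea of \citet{HW} of altering a distribution below a high cut-off. We combine it with a rounding device, so that the least favourable model need not know where the future peak will be. Result (iv) is a tail analogue of spurious regression \citep{Phi}.

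Section~\ref{sec:model} sets up the model. Section~\ref{sec:est} presents the estimator and results (i)--(iii). Section~\ref{sec:sel} treats variable selection, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Extreme value regression}\label{sec:model}

Let $l_1,\dots,l_T$ be losses, and write $L=\log T$. Let $\{\xi_t\}_{t\in\mathbb Z}$ be i.i.d.\ shocks and $\F_t=\sigma(\xi_s:s\le t)$. The coordinates of $\xi_t$ include a loss shock $U_t$, uniform on $(0,1)$, an innovation $\epsilon_t\in\R^p$ and a vector $w_t\in\R^{p_0}$ of stationary predictors. Here $p\ge1$ and $p_0\ge0$ are fixed. The dependence between the coordinates of $\xi_t$ is arbitrary.

\begin{assumption}\label{M1}
For a fixed matrix $\Pi$, we have $z_0=0$ and $z_t=(I+\Pi/T)z_{t-1}+\epsilon_t$. The innovations have mean zero, a positive definite covariance matrix $\Sigma$, and a finite moment of some order $q>2$. If $p_0>0$, then $w_t$ takes values in $[-1,1]^{p_0}$ and has a density bounded away from zero there.
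\end{assumption}

Put $z_t^*=z_t/\sqrt T$, $x_t=(1,z_{t-1}^{*\prime},w_{t-1}')'$ and $\beta=(\beta_0,\beta_z',\beta_w')'$. The individual slopes are $\beta_1,\dots,\beta_{p+p_0}$. The tail index $\alpha_t$ and the GPD shape $k_t$ are given by
\[
\alpha_t=1/k_t=A(v_t),\qquad v_t=x_t'\beta ,
\]
where $A:\R\to(0,\infty)$ is known and twice continuously differentiable, with $A'<0$. The link of \citet{HST} is $A(v)=2+2e^{-v}$, and that of \citet{WT} is, up to sign, $A(v)=e^{-v}$. Let $X_t=\log\max(l_t,1)$.

\begin{assumption}\label{M2}
For all $y\ge0$ we have $\{X_t>y\}=\{U_t<\Fb_t(y)\}$, where the conditional survival function is
\[
\Fb_t(y)=c_t\exp\Big(-\alpha_ty+\int_y^\infty\eta_t(s)\,ds\Big).
\]
The scale $c_t$ and the function $\eta_t$ are $\F_{t-1}$-measurable. For a constant $b>0$ and a positive continuous function $D$,
\[
|\log c_t|+\sup_{y\ge0}e^{by}|\eta_t(y)|\le D(x_t).
\]
\end{assumption}

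\begin{assumption}\label{M3}
We have $c_t=c(x_t,\alpha_t,m_t)$ for a positive, locally Lipschitz function $c$. The process $m_t=m(\xi_{t-1},\xi_{t-2},\dots)$ is bounded. For some constant $K_0$, it changes by at most $K_0e^{-n/K_0}$ when shocks dated before $t-n$ are altered.
\end{assumption}

\paragraph{Remark.}
Assumption~\ref{M2} is a conditional, density-level version of the class of \citet{Hall}. It says that $X_t$ has hazard rate $h_t(y)=\alpha_t+\eta_t(y)$. Student losses with $\alpha_t$ degrees of freedom satisfy it with $b=2$. GPD losses and shifted Student losses satisfy it with $b=1$. If it holds for $b$, it holds for every smaller exponent. Assumption~\ref{M3} lets volatility depend on the unit-root predictors and react to past shocks with a short memory. The functions $c$ and $m$ are unknown and are never estimated. We need \ref{M3} for limit distributions, but not for rates.

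The quantities $\beta$, $c_t$ and $\eta_t$ may change with $T$, provided that $\beta$ stays bounded. The law of $\xi_t$ and $A,b,D,c,m$ are fixed. Results stated along all such sequences are therefore uniform.

The heaviest tail of the sample is described by
\[
v^\star=\beta_0+\max_{1\le t\le T}\beta_z'z^*_{t-1}+\|\beta_w\|_1,\qquad \as=A(v^\star).
\]
We have $\as\le\min_t\alpha_t$, with equality if $p_0=0$. For fixed $\beta$ with $\beta_z\neq0$, the limit law of $\as$ is non-degenerate.

\section{Quasi-maximum likelihood estimation}\label{sec:est}

\subsection{Estimator and threshold}

Under \ref{M2}, the excess over a high threshold $u=e^y$ is approximately GPD with shape $k_t$ and scale $k_tu$. The GPD scale thus has no free coefficients in the limit. We take the score of this GPD, drop its weight $A'/A$, and obtain
\[
\Psi(\beta,y)=\sum_{t=1}^Tx_t\,\one\{X_t>y\}\big\{1-A(x_t'\beta)(X_t-y)\big\}.
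\]
This is the gradient in $\beta$ of a convex function. For the exponential link it gives the estimator of \citet{WT}. Define
\begin{gather*}
N(y)=\sum_t\one\{X_t>y\},\qquad G(y)=\sum_t\one\{X_t>y\}\,x_tx_t',\\
H(\beta,y)=\sum_t|A'(x_t'\beta)|\,(X_t-y)_+\,x_tx_t'.
\end{gather*}

The threshold is $\hat u=e^{\hat y}$, where $\hat y=\inf\{y\ge0:N(y)\le g_T(y)\}$. We consider two rules:
\begin{align*}
\text{(Q)}&\qquad g_T(y)=\lfloor T^a\rfloor,\qquad 0<a<1;\\
\text{(B)}&\qquad g_T(y)=\kappa_Te^{2by},\qquad 1/L\le\kappa_T\le1 .
\end{align*}
Rule (Q) uses an empirical quantile. Rule (B), with non-random $\kappa_T$, balances the squared bias $e^{-2by}$ against the observed variance $1/N(y)$.

Let $N=N(\hat y)$ and let $\hat\beta$ solve $\Psi(\hat\beta,\hat y)=0$. We estimate its covariance matrix by
\[
\hat V=H(\hat\beta,\hat y)^{-1}\,G(\hat y)\,H(\hat\beta,\hat y)^{-1}.
\]

\subsection{Asymptotic properties of the estimator}

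\begin{theorem}[Inference with endogenous predictors]\label{th:inf}
Let \ref{M1} and \ref{M2} hold, let $\beta$ be any bounded sequence, and use rule (Q) or (B).

(a) With probability tending to one, $\hat\beta$ exists and is unique. It is consistent, and
\[
(\hat\beta-\beta)'\hat V^{-1}(\hat\beta-\beta)=O_p(1+N\hat u^{-2b}).
\]

(b) Suppose also that \ref{M3} holds and $N\hat u^{-2b}\to_p0$. Then for every fixed matrix $\mathsf R$ of full row rank $n$,
\[
(\hat\beta-\beta)'\mathsf R'(\mathsf R\hat V\mathsf R')^{-1}\mathsf R(\hat\beta-\beta)\Rightarrow\chi^2_n .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:inf}.\end{proof}

\paragraph{Remark.}
The condition $N\hat u^{-2b}\to_p0$ holds under (B) if $\kappa_T\to0$. For fixed $\beta$, it holds under (Q) if $a<2b/(2b+A(\beta_0))$, because $\as\le A(\beta_0)$; see \eqref{eq:ytilde}. Part (b) needs no instrument and no estimate of $\Pi$. The reason is that the score depends on a vanishing fraction of the shocks, and these shocks barely move a unit-root path. At the fixed exceedance rate of \citet{HST}, this argument is not available.

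We now describe how much information the sample contains. Let $p_0=0$ and $\beta_z\ne0$, and let $t^\star$ be the first date with $\alpha_t=\as$. The exceedance probability at date $t$ is proportional to $c_te^{-(\alpha_t-\as)\hat y}$, to first order, and $\hat y$ is of order $L$. So only dates with $\alpha_t-\as=O(1/L)$ matter. A rescaled random walk stays that close to its maximum for about $T/L^2$ dates.

To state the limit, put $\varsigma^2=\beta_z'\Sigma\beta_z$. Let $\{R(s)\}_{s\in\R}$ consist of two independent three-dimensional Bessel processes started at zero, one on each half-line. Let $B^\perp$ be an independent two-sided Brownian motion with covariance matrix $\Sigma-\Sigma\beta_z\beta_z'\Sigma/\varsigma^2$. Define
\begin{equation}\label{eq:Y}
Y(s)=-\frac{\Sigma\beta_z}{\varsigma}R(s)+B^\perp(s),\qquad
\nu(ds)=\frac{e^{-\varsigma R(s)}\,ds}{\int_\R e^{-\varsigma R(r)}\,dr}.
\end{equation}
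Let $\Omega=\int YY'\,d\nu-(\int Y\,d\nu)(\int Y\,d\nu)'$. This random matrix is almost surely finite and positive definite.

\begin{theorem}[Localization]\label{th:loc}
Let \ref{M1}--\ref{M3} hold with $p_0=0$ and a fixed $\beta$ with $\beta_z\neq0$. Use rule (Q) or (B), and put $\lambda=|A'(v^\star)|\,\hat y$, which is of exact order $L$ in probability.

(a) For every $K>0$, the fraction of exceedances at dates with $|t-t^\star|\le KT/\lambda^2$ converges in distribution to $\nu([-K,K])$.

(b) The sample covariance matrix of $\lambda z^*_{t-1}$ over the exceedance dates converges in distribution to $\Omega$.

(c) If $N\hat u^{-2b}\to_p0$, then
\[
\frac{\sqrt N}{\log(T/N)}\,(\hat\beta_z-\beta_z)\Rightarrow\Omega^{-1/2}\mathcal N ,
\]
where $\mathcal N$ is standard normal and independent of $\Omega$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:loc}.\end{proof}

The limit in (c) does not depend on the link, the scale or $\Pi$. The factor $\log(T/N)$ affects every slope, including those of irrelevant predictors.

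\subsection{Optimal rate of convergence}

Fix $\beta^\circ$ with $\beta_z^\circ\ne0$. Let $\mathcal B_T$ be the cube with centre $\beta^\circ$ and side $1/L$, and define the random rate
\[
r_T=L\,\Big(\frac{L^2}{T}\Big)^{b/(\as+2b)}.
\]

\begin{theorem}[Random minimax rate]\label{th:rate}
Let \ref{M1} hold with $p_0=0$, and fix $b$ and $D$.

(a) Under rule (B) with $\kappa_T=1$, we have $\|\hat\beta-\beta\|=O_p(r_T)$, uniformly over $\beta\in\mathcal B_T$ and over all tails satisfying \ref{M2}.

(b) Let $U_t$ be independent of $\epsilon_t$. For each $T\ge3$ and $\beta\in\mathcal B_T$ there is a model $P_\beta$ satisfying \ref{M2}, in which $\Fb_t$ is a function of $x_t$ alone, with the following property. For every $j\in\{1,\dots,p\}$, every sequence of estimators $\check\beta_j$ based on the losses and predictors, and every $\varepsilon_T\downarrow0$,
\[
\frac1{|\mathcal B_T|}\int_{\mathcal B_T}P_\beta\big\{|\check\beta_j-\beta_j|\le\varepsilon_Tr_T\big\}\,d\beta\to0 .
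\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:rate}.\end{proof}

\paragraph{Remark.}
For an i.i.d.\ sample of size $n$ with tail index $\alpha$, the optimal rate is $n^{-b/(\alpha+2b)}$ \citep{HW}. In $r_T$, the index is replaced by its realized minimum and $n$ by $T/L^2$. The additional factor $L$ appears because the predictors vary by only $1/L$ over those dates. Part (b) covers rolling and covariate-dependent thresholds, so these cannot improve the rate over the class \ref{M2}.

\section{Variable selection}\label{sec:sel}

Let $\mathcal A=\{j\ge1:\beta_j\ne0\}$ be the set of active predictors. We select
\[
\hat{\mathcal A}=\big\{j\ge1:|\hat\beta_j|>\zeta_T\hat V_{jj}^{1/2}\big\},
\]
where $\zeta_T\to\infty$ and $\zeta_T$ is bounded by a power of $L$. The choice $\zeta_T=\sqrt L$ corresponds to the BIC penalty for one coefficient.

For the negative result, the second-order term must really be present.

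\begin{assumption}\label{M4}
For some $b'>b$ and a function $d$, we have $\max_t\sup_{y\ge0}e^{b'y}|\eta_t(y)-d(\alpha_t)e^{-by}|=O_p(1)$. The function
\[
\varphi(v)=\frac{d(A(v))\,A(v)}{(A(v)+b)\,|A'(v)|}
\]
is three times continuously differentiable, and $\varphi''\ne0$ almost everywhere.
\end{assumption}

\paragraph{Remark.}
For standard Student losses with $\alpha_t$ degrees of freedom, expanding the density gives $b=2$, $b'=4$ and $d(\alpha)=-\alpha^2(\alpha+1)/(\alpha+2)$. With either link of Section~\ref{sec:model}, $\varphi$ is analytic and not affine. Hence \ref{M2}--\ref{M4} all hold.

\begin{theorem}[Consistent and spurious selection]\label{th:sel}
Let \ref{M1} and \ref{M2} hold with a fixed $\beta$.

(a) Under rule (B), $P\{\hat{\mathcal A}=\mathcal A\}\to1$.

(b) Let also \ref{M3} and \ref{M4} hold, with $p_0=0$ and $\emptyset\ne\mathcal A\ne\{1,\dots,p\}$. Use rule (Q). Put $\alpha_c=2b(1-a)/a$ and $\pi=\lim_TP\{\as>\alpha_c\}$. Then
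\[
P\big\{\hat{\mathcal A}=\{1,\dots,p\}\big\}\to\pi,\qquad P\{\hat{\mathcal A}=\mathcal A\}\to1-\pi .
\]
If $\Pi=0$ and $\alpha_c=A(v_c)$ for some $v_c>\beta_0$, then $\pi=2\Phi\big((v_c-\beta_0)/\varsigma\big)-1$, where $\Phi$ is the standard normal distribution function.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:sel}.\end{proof}

\paragraph{Remark.}
The threshold does not depend on the fitted model. Under (B), refitting on $\hat{\mathcal A}$ therefore gives the oracle estimator with probability tending to one.

Under (Q), neither outcome in (b) is satisfactory. When $\as>\alpha_c$, the approximation bias is a persistent nonlinear function of the active predictors, and every irrelevant unit root helps to fit it. When $\as<\alpha_c$, the standard errors of the slopes are of order $LT^{-a/2}$, which exceeds $r_T$ by a power of $T$.

As an example, take Student losses, $A(v)=2+2e^{-v}$, $\Pi=0$, $\beta_0=-1$ and $\varsigma=0.6$. These are the intercept and the unit-root coefficient in the simulations of \citet{HST}. With $\lfloor\sqrt T\rfloor$ exceedances we get $\alpha_c=4$, $v_c=0$ and $\pi\approx0.90$. This limit may be approached slowly, since the spurious $t$-ratios grow like a small power of $T$ divided by $L^2$.

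\section{Conclusion}\label{sec:con}

When unit-root predictors drive the tail index, the information about their coefficients comes from one episode, the peak of tail risk. Its severity is random, and so are the best attainable rate and the appropriate number of exceedances. Fixing that number in advance can produce spurious predictors. A threshold balanced against the observed number of exceedances avoids this and is rate-optimal. When raised slightly, it also supports ordinary Wald tests under a regular scale.

The results are asymptotic, and we have not studied their finite-sample accuracy. Rule (B) needs a valid exponent $b$. The Bessel limit, the minimax rate and the spurious selection result are proved only for shape equations without stationary predictors.

\appendix
\section{Proofs}

\subsection{Preliminaries}

Write $a_T=o_*(b_T)$ if $L^na_T/b_T\to_p0$ for every $n$. Write $a_T\asymp b_T$ if both ratios are $O_p(1)$; for positive definite matrices this refers to the Loewner order. The symbol $K_T$ denotes a positive $O_p(1)$ variable that may change from line to line. Put
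\[
\vartheta=e^{-\sqrt L},\qquad f_t=\one\{U_t\le\vartheta\}.
\]
Thus $\vartheta=o_*(1)$, while $1/\vartheta=T^{o(1)}$.

We may assume $q<3$. The partial sums of $\epsilon_t$ can then be coupled with a Brownian motion with error $o(T^{1/q})$ almost surely \citep{Ein}. By Gronwall's inequality, on an extension of the probability space,
\begin{equation}\label{eq:couple}
\max_{t\le T}\|z_t^*-J(t/T)\|=o_*(1),\qquad dJ=\Pi J\,dr+dB,\quad J(0)=0,
\end{equation}
where $B$ is a Brownian motion with covariance matrix $\Sigma$. The process $J$ serves only to describe the design and belongs to none of our filtrations. By Girsanov's theorem, its law is equivalent to that of $B$.

In particular, $\max_t\|x_t\|=O_p(1)$. Since $x_t$ is predictable, we may multiply the $t$-th summand of any martingale by $\one\{\|x_t\|\le K\}$ and let $K\to\infty$ at the end. In martingale inequalities we therefore treat $x_t$, $\alpha_t^{\pm1}$, $D(x_t)$ and the hazard $h_t$ as bounded.

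With $\omega_t=|A'(v_t)|/\alpha_t$, define
\[
\Lambda(y)=\sum_t\Fb_t(y),\qquad\Gamma(y)=\sum_t\Fb_t(y)x_tx_t',\qquad\Gamma^\omega(y)=\sum_t\Fb_t(y)\,\omega_t\,x_tx_t'.
\]
Then $\Gamma^\omega\asymp\Gamma$, and $\Fb_t(y)\le K_Te^{-\as y}$ for all $t$ and $y\ge0$.

\begin{lemma}\label{le:design}
There is a constant $n_0$ such that for every $K$, with probability tending to one,
\[
\Gamma(y)\ge TL^{-n_0}e^{-\as y}I\qquad\text{for all }0\le y\le KL .
\]
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $n=\lceil L^3\rceil$ equal intervals $\mathcal I$. Apply Bessel's inequality with the first $p$ cosine functions on $\mathcal I$. It shows that the demeaned Gram matrix $\int_{\mathcal I}(B-\bar B)(B-\bar B)'$ dominates a constant multiple of $n^{-2}\sum_{i\le p}\gamma_i\gamma_i'$, with $\gamma_i$ independent $N(0,\Sigma)$ vectors. The smallest singular value of $(\gamma_1,\dots,\gamma_p)$ is below $L^{-4}$ with probability $O(L^{-4})$. Hence, with probability tending to one, all $n$ demeaned Gram matrices dominate $L^{-15}I$. The same holds for $J$ by absolute continuity.

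Let $\mathcal C\subset[-1,1]^{p_0}$ be the cube of side $1/L$ at a corner that maximizes $\beta_w'w$. If $p_0=0$, omit $w$ and $\mathcal C$. Write $x(r,w)=(1,J(r)',w')'$ and let $P_w$ be the law of $w_t$. Uniformly in $\mathcal I$,
\[
\frac1T\sum_{t/T\in\mathcal I}\one\{w_{t-1}\in\mathcal C\}x_tx_t'
=\int_{\mathcal I}\int_{\mathcal C}x(r,w)x(r,w)'\,P_w(dw)\,dr+o_*(1).
\]
To see this, replace $z^*_{t-1}$ by $z^*_{t-2}$ and center each summand given $\F_{t-2}$. The resulting martingale has maximum $O_p(\sqrt T)$, and \eqref{eq:couple} handles the rest. The density of $w_t$ is bounded below, so by the first paragraph the right side dominates $L^{-n_1}I$ for a constant $n_1$, with probability tending to one.

Now take the interval in which $\beta_z'z^*_{t-1}$ is largest. Since $J$ is H\"older continuous of order $2/5$, the dates in the sum have $\alpha_t-\as\le K_T/L$. On them, $\Fb_t(y)\ge e^{-\as y}/K_T$ for $y\le KL$. The lemma follows with $n_0=n_1+1$.
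\end{proof}

\begin{lemma}\label{le:lln}
Let $\phi_t$ be predictable with $\max_t|\phi_t|=O_p(1)$. Uniformly in $0\le y\le L^2$ and $n\le T$,
\[
\Big|\sum_{t\le n}\phi_t\big(\one\{X_t>y\}-\Fb_t(y)\big)\Big|+\Big|\sum_{t\le n}\phi_t\Fb_t(y)\Big(\frac{f_t}{\vartheta}-1\Big)\Big|
\le K_T\big(\vartheta\Lambda(y)+\vartheta^{-3}\big).
\]
\end{lemma}

\begin{proof}
We may assume $0\le\phi_t\le1$. For fixed $y$, each sum is a martingale $M_n$ with increments bounded by $1/\vartheta$ and $\langle M\rangle_T\le\Lambda(y)/\vartheta$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the processes $\exp(\pm\vartheta^2M_n-\vartheta^4\langle M\rangle_n)$ are supermartingales. Hence $\max_n|M_n|\le\vartheta\Lambda(y)+L^2\vartheta^{-2}$, except with probability $2e^{-L^2}$.

Take a union bound over a grid of mesh $1/T$ in $y$. The uncentered sums are monotone in $y$, and their compensators change by $O_p(1)$ between neighbouring grid points. This extends the bound to all $y$.
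\end{proof}

Call a random level $y$ \emph{admissible} if $y\asymp L$ and $L^{-1}\log\Lambda(y)$ is positive and bounded away from zero in probability. At such a level, Lemma~\ref{le:lln} gives
\begin{equation}\label{eq:lln}
N(y)-\Lambda(y),\qquad G(y)-\Gamma(y),\qquad H(\beta,y)-\Gamma^\omega(y)\qquad\text{are all }o_*(\Lambda(y)).
\end{equation}
For $H$, write $(X_t-y)_+=\int_y^\infty\one\{X_t>s\}\,ds$ and integrate the bound of the lemma up to $L^2$. With probability tending to one no $X_t$ exceeds $L^2$, and $\int_{L^2}^\infty\Lambda=o_p(1)$. Finally, $\int_y^\infty\Fb_t=\alpha_t^{-1}\Fb_t(y)\{1+O_p(e^{-by})\}$ uniformly in $t$.

By Lemma~\ref{le:design}, the eigenvalues of $\Gamma(y)$ and $\Gamma^\omega(y)$ lie between $\Lambda(y)L^{-n_0}/K_T$ and $K_T\Lambda(y)$. Errors of size $o_*(\Lambda(y))$ are therefore relative errors $o_*(1)$, also after inversion.

\subsection{Proof of Theorem~\ref{th:inf}}\label{ap:inf}

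\emph{Step 1: a design that ignores the tail shocks.}
Let $\G$ be generated by all $f_t$ and by the values of $\xi_t$ at the dates with $f_t=0$. Let $\tilde z_t$ follow the recursion of \ref{M1} with innovations $(1-f_t)\epsilon_t-\E[(1-f_t)\epsilon_t]$. Put $\tilde w_t=(1-f_t)w_t$, and define $\tilde x_t$, $\tilde\alpha_t$, $\tilde\omega_t$ from these variables.

Under \ref{M3}, obtain $\tilde m_t$ from $m_t$ by replacing each $\xi_s$ with $f_s=1$ by a fixed value, and put $\tilde c_t=c(\tilde x_t,\tilde\alpha_t,\tilde m_t)$. Without \ref{M3}, put $\tilde c_t=1$. Define $\tilde\Lambda$, $\tilde\Gamma$, $\tilde\Gamma^\omega$ with $\tilde c_te^{-\tilde\alpha_ty}$, $\tilde x_t$, $\tilde\omega_t$ in place of $\Fb_t(y)$, $x_t$, $\omega_t$. All these objects are $\G$-measurable.

The innovations of $z_t-\tilde z_t$ are i.i.d.\ and centered. By H\"older's inequality their variance is $O(\vartheta^{1-2/q})$. Doob's and Gronwall's inequalities give $\max_t\|z_t-\tilde z_t\|/\sqrt T=o_*(1)$. Hence $\min_t\tilde\alpha_t\ge\as-o_*(1)$.

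Call $t$ clean if $f_s=0$ for $t-L-1\le s<t$. The other dates form a fraction $O_p(L\vartheta)$ of the sample. Uniformly over clean dates, $x_t-\tilde x_t=o_*(1)$, and under \ref{M3} also $c_t-\tilde c_t=o_*(1)$. For $L/K\le y\le KL$, every summand of $\Gamma$ and $\tilde\Gamma$ is $O_p(e^{-\as y})$. By Lemma~\ref{le:design}, uniformly in such $y$,
\begin{equation}\label{eq:dec}
\tilde\Gamma(y)\asymp\Gamma(y),\qquad\text{and under \ref{M3},}\quad
\|\tilde\Gamma(y)-\Gamma(y)\|+\|\tilde\Gamma^\omega(y)-\Gamma^\omega(y)\|=o_*(\Lambda(y)).
\end{equation}
The top left entries give the same relations between $\tilde\Lambda$ and $\Lambda$.

\emph{Step 2: the threshold.}
Let $\tilde y$ be the unique real solution of $\tilde\Lambda(y)=g_T(y)$. It is $\G$-measurable. Lemma~\ref{le:design} and \eqref{eq:dec} give $\log\tilde\Lambda(y)=L-\as y+O_p(\log L)$ on $[L/K,KL]$ for every $K$. Therefore
\begin{equation}\label{eq:ytilde}
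\tilde y=\frac{(1-a)L}{\as}+O_p(\log L)\ \text{ under (Q)},\qquad
\tilde y=\frac{L}{\as+2b}+O_p(\log L)\ \text{ under (B)}.
\end{equation}
So all levels within $O_p(1)$ of $\tilde y$ are admissible. The slope of $\log\tilde\Lambda$ lies between $-K_T$ and $-1/K_T$, while $N(\cdot)$ is nonincreasing and $g_T$ is nondecreasing. With \eqref{eq:lln} and \eqref{eq:dec}, this gives
\begin{equation}\label{eq:yhat}
\hat y-\tilde y=O_p(1),\qquad N\asymp g_T(\hat y),\qquad\text{and under \ref{M3},}\quad\hat y-\tilde y=o_*(1).
\end{equation}

\emph{Step 3: the score.}
Decompose $\Psi(\beta,y)=S(y)+S_1(y)$, where
\begin{gather*}
S(y)=\sum_tx_tM_t(y),\qquad M_t(y)=\one\{X_t>y\}-\int_y^\infty h_t(s)\one\{X_t>s\}\,ds,\\
S_1(y)=\sum_tx_t\int_y^\infty\eta_t(s)\one\{X_t>s\}\,ds .
\end{gather*}
Each integral in $S_1$ is at most $K_Te^{-by}$ in modulus and vanishes unless $X_t>y$. Orthogonal projections do not increase norms, so
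\begin{equation}\label{eq:bias}
\|G(\hat y)^{-1/2}S_1(\hat y)\|\le K_T\sqrt N\,e^{-b\hat y}.
\end{equation}

Fix an integer $K$, and put $a_t=\tilde\Gamma(\tilde y)^{-1/2}x_t$ and $Z(s)=\sum_ta_tM_t(\tilde y+s)$ for $|s|\le K$. We use the enlarged filtration $\mathcal H_t=\G\vee\F_t$. With probability tending to one,
\[
\tilde y>K,\qquad\|a_t\|\le\vartheta,\qquad\Fb_t(\tilde y-K)\le\vartheta\qquad\text{for all }t.
\]
At date $t$ these conditions are $\mathcal H_{t-1}$-measurable, so we may delete the summands for which they fail.

If $f_t=0$, then $X_t\le\tilde y-K$. If $f_t=1$, then $U_t$ is uniform on $(0,\vartheta)$ given $\mathcal H_{t-1}$, by independence across dates. Thus, for $y\ge\tilde y-K$,
\[
P\{X_t>y\mid\mathcal H_{t-1}\}=f_t\Fb_t(y)/\vartheta .
\]
\emph{The enlargement leaves the hazard above $\tilde y-K$ unchanged.} Given $\mathcal H_{t-1}$ and $X_t>y$, the variable $1-M_t(y)$ is therefore standard exponential. So $Z(s)$ is the terminal value of an $\mathcal H_t$-martingale. By Lemma~\ref{le:lln}, its predictable covariance is
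\[
\sum_t\frac{f_t}{\vartheta}\Fb_t(\tilde y+s)a_ta_t'
=\tilde\Gamma(\tilde y)^{-1/2}\,\Gamma(\tilde y+s)\,\tilde\Gamma(\tilde y)^{-1/2}+o_*(1).
\]
This is $O_p(1)$, so $Z(0)=O_p(1)$.

Under \ref{M3}, the covariance at $s=0$ tends to $I$, and the conditional fourth moments sum to $O_p(\vartheta^2)$. The martingale central limit theorem \citep[Corollary~3.1]{HH} gives $Z(0)\Rightarrow N(0,I)$. It also applies after conditioning on any sequence of events in $\G\subset\mathcal H_0$ whose probabilities are bounded below. Hence
\begin{equation}\label{eq:clt}
\text{under \ref{M3}, the law of $Z(0)$ given $\G$ converges weakly to $N(0,I)$, in probability.}
\end{equation}

We next show that $Z$ is asymptotically equicontinuous. For $y<y'$, the conditional variance of $M_t(y)-M_t(y')$ is $f_t\{\Fb_t(y)-\Fb_t(y')\}/\vartheta$. So $Z(s)-Z(s')$ has increments $O(\vartheta)$ and predictable variation at most $K_T|s-s'|$, with one $K_T$ for all $s,s'$. For a scalar martingale with increments bounded by $B_0$, \citet{Fre} gives
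\[
P\{|M|\ge x,\ \langle M\rangle\le v\}\le2\exp\{-x^2/(2v+2B_0x)\}.
\]
Work on $\{K_T\le K'\}$ and choose a large constant $C$. Except with probability $O(2^{-i})$, all differences of $Z$ between neighbouring points of the grid of mesh $2^{-i}$ are then at most $C(\sqrt{i2^{-i}}+\vartheta i)$. Summed over $i_0\le i\le\lceil\log_2T\rceil$, these bounds tend to zero as $T\to\infty$ and then $i_0\to\infty$.

It remains to bound the oscillation within a cell of length at most $1/T$. The integral terms contribute $O(\vartheta)$, and each $X_t$ in the cell contributes at most $\vartheta$. The $X_t$ have bounded $\F_{t-1}$-conditional densities on $(0,\infty)$, so their number in a fixed interval of length $2/T$ has a bounded exponential moment. By a union bound, no interval of length $1/T$ in $(0,L^2]$ contains more than $L^2$ of them, with probability tending to one. Equicontinuity follows. Since $K$ is arbitrary, \eqref{eq:yhat} yields
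\begin{equation}\label{eq:score}
\tilde\Gamma(\tilde y)^{-1/2}S(\hat y)=O_p(1),\qquad\text{and under \ref{M3} it equals }Z(0)+o_p(1).
\end{equation}

\emph{Step 4: the estimator.}
By \eqref{eq:bias} and \eqref{eq:score}, $\Psi(\beta,\hat y)=o_*(N)$. The map $\Psi(\cdot,\hat y)$ is the gradient of a convex function whose Hessian $H(\cdot,\hat y)$ dominates $NL^{-n_0}I/K_T$ on the unit ball around $\beta$. So it has a unique zero with probability tending to one, and $\hat\beta-\beta=o_*(1)$.

Let $\bar H$ be the average of $H(\cdot,\hat y)$ over the segment from $\beta$ to $\hat\beta$. Then
\begin{equation}\label{eq:exp}
\hat\beta-\beta=-\bar H^{-1}\{S(\hat y)+S_1(\hat y)\},
\end{equation}
and both $\bar H$ and $H(\hat\beta,\hat y)$ equal $\Gamma^\omega(\hat y)+o_*(N)$. Consequently $\hat V\asymp\Gamma(\hat y)^{-1}$, and the quadratic form in (a) is $\{1+o_*(1)\}\|G(\hat y)^{-1/2}\Psi(\beta,\hat y)\|^2$. Part (a) follows from \eqref{eq:bias} and \eqref{eq:score}.

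Under the conditions of (b), put $\tilde W=\tilde\Gamma^\omega(\tilde y)^{-1}\tilde\Gamma(\tilde y)^{1/2}$, which is $\G$-measurable. We have shown that
\begin{equation}\label{eq:rep}
\hat\beta-\beta=-\tilde W\{Z(0)+o_p(1)\},\qquad\hat V=\tilde W\{I+o_p(1)\}\tilde W'.
\end{equation}
Up to $o_p(1)$, the Wald statistic is thus the squared norm of the projection of $Z(0)$ on the row space of $\mathsf R\tilde W$. This space is $\G$-measurable and has dimension $n$. Part (b) follows from \eqref{eq:clt}. \qed

\subsection{Proof of Theorem~\ref{th:loc}}\label{ap:loc}

From now on $p_0=0$. Fix $\beta^\circ$ with $\beta^\circ_z\neq0$, and define $Y$ by \eqref{eq:Y} at $\beta^\circ$. Let $\rho$ be the almost surely unique and interior maximizer of $\beta_z^{\circ\prime}J$ on $[0,1]$. Put
\[
Y_L(s)=L\{J(\rho+s/L^2)-J(\rho)\},\qquad-\rho L^2\le s\le(1-\rho)L^2 .
\]

\begin{lemma}\label{le:zoom}
(i) The pair $(J(\rho),Y_L)$ converges in distribution, locally uniformly in $s$, to $(J(\rho),Y)$ with $Y$ independent of $J(\rho)$.

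(ii) For all $s$ in the domain of $Y_L$,
\[
\|Y_L(s)\|\le K_T(1+|s|)^{2/3},\qquad(1+|s|)^{1/3}\le K_T\{1-\beta_z^{\circ\prime}Y_L(s)\}.
\]
\end{lemma}

\begin{proof}
Given the time of its maximum, a real Brownian path on $[0,1]$, seen from the maximum, consists of two independent meanders \citep{Den}. The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process \citep{Imh}. The component of $B$ uncorrelated with $\beta_z^{\circ\prime}B$ is an independent Brownian motion.

Let $\mathbb Q$ be a measure under which $\rho$ is arcsine distributed and independent of $Y$. By these facts the law of $B$, and hence that of $J$, is absolutely continuous with respect to the $\mathbb Q$-law of $r\mapsto Y(r-\rho)-Y(-\rho)$. Under $\mathbb Q$, the process $Y_L$ is a restriction of $LY(\cdot/L^2)$, which has the law of $Y$.

The process $Y$ satisfies (ii) on $\R$ with a finite random constant. This follows from the law of the iterated logarithm and from $R(s)/|s|^{1/3}\to\infty$ as $|s|\to\infty$ \citep{DE}. Absolute continuity preserves $O_p(1)$ bounds, which proves (ii).

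For (i), the $\sigma$-fields generated by $Y$ on $[-K/L^2,K/L^2]$ decrease to a trivial one, by Blumenthal's zero--one law. By reverse martingale convergence, the conditional expectation of any $\mathbb Q$-integrable variable given these fields converges in $L^1$ to its mean. Apply this to the density of $J$ times a bounded function of $J(\rho)$.
\end{proof}

Almost surely, for every $e\ne0$, the process $e'Y$ has quadratic variation $e'\Sigma e>0$ per unit time. So the constant function and the coordinates of $Y$ are linearly independent on every interval. Together with the bounds on $Y$ in the last proof, this shows that $\Omega$ is finite and positive definite.

Let $t^\star$ be defined at $\beta^\circ$, and put $z^\star=z^*_{t^\star-1}$ and $s_t=L^2\{(t-1)/T-\rho\}$. By \eqref{eq:couple}, $\beta_z^{\circ\prime}Y_L(s_{t^\star})=o_p(1)$. Since $R$ vanishes only at zero, Lemma~\ref{le:zoom} gives $s_{t^\star}=o_p(1)$. Hence $L(z^*_{t-1}-z^\star)=Y_L(s_t)+o_p(1)$ uniformly in $t$.

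Moving $\beta$ within $\mathcal B_T$ changes $\alpha_t$ and $\as$ by $O_p(1/L)$. So, for all $t$ and all $\beta\in\mathcal B_T$,
\begin{equation}\label{eq:env}
L\|z^*_{t-1}-z^\star\|\le K_T(1+|s_t|)^{2/3},\qquad(1+|s_t|)^{1/3}\le K_T\{1+L(\alpha_t-\as)\}.
\end{equation}
The $s_t$ have spacing $L^2/T$. Therefore, for every $n$ and every random $y\asymp L$,
\begin{equation}\label{eq:tight}
\frac{L^2}T\sum_t\big(1+L\|z^*_{t-1}-z^\star\|\big)^ne^{-(\alpha_t-\as)y}=O_p(1).
\end{equation}
Moreover, the part of this sum over $|s_t|>K$ tends to zero in probability as $T\to\infty$ and then $K\to\infty$.

Now let $\beta=\beta^\circ$ and assume \ref{M3}. By \eqref{eq:ytilde} and \eqref{eq:yhat}, $\lambda/L=\chi+o_p(1)$, where $\chi>0$ is a continuous function of $J(\rho)$. Uniformly over $|s_t|\le K$,
\[
\Fb_t(\hat y)=e^{-\as\hat y}\,c(x_{t^\star},\as,m_t)\,e^{\chi\beta_z'Y_L(s_t)}\{1+o_p(1)\}.
\]

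We average out the factor involving $m_t$. Divide the sample into $\lceil L^3\rceil$ blocks. For fixed $(x,\alpha)$, the stationary sequence $c(x,\alpha,m_t)$ has geometrically decaying covariances. By Chebyshev's inequality, its block averages converge in probability to $\E\,c(x,\alpha,m_1)>0$, uniformly over blocks. By the Lipschitz property, this is also uniform over compact sets of $(x,\alpha)$. Each block has length $O(1/L)$ on the $s$-scale, so $Y_L$ varies by $o_p(1)$ within the blocks that meet $[-K,K]$. The factor can therefore be replaced by its mean, which cancels on dividing by $\Lambda(\hat y)$.

By \eqref{eq:tight} and Lemma~\ref{le:zoom}(i), for every continuous $F$ that is bounded by a polynomial in its second argument,
\begin{equation}\label{eq:gibbs}
\frac1{\Lambda(\hat y)}\sum_t\Fb_t(\hat y)\,F\Big(\frac{\lambda^2(t-t^\star)}T,\ \lambda(z^*_{t-1}-z^\star)\Big)\Rightarrow\int F(s,Y(s))\,\nu(ds).
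\end{equation}
Here we used that $\chi Y(\cdot/\chi^2)$ has the law of $Y$, because $\chi$ is independent of $Y$. The convergence holds jointly for finitely many $F$ and with $v^\star$.

Lemma~\ref{le:lln} allows us to replace the weights $\Fb_t(\hat y)$ by $\one\{X_t>\hat y\}$ in two cases. One is a sum over an interval of dates; since $\nu$ has no atoms, this gives (a). The other is a polynomial in $\lambda(z^*_{t-1}-z^\star)$, which is a combination of predictable monomials in $z^*_{t-1}$ with coefficients $O_p(L^n)$. This gives (b).

For (c), use the regressors $(1,\lambda(z^*_{t-1}-z^\star)')'$, whose slope coefficient is $\beta_z/\lambda$. Let $\omega^\star=|A'(v^\star)|/\as$. In these coordinates, \eqref{eq:lln} and \eqref{eq:gibbs} show that $G(\hat y)/N$ and $H(\hat\beta,\hat y)/(N\omega^\star)$ converge jointly to the same matrix $\int(1,Y')'(1,Y')\,d\nu$. So the slope block $\hat V_z$ of $\hat V$ satisfies $N(\omega^\star/\lambda)^2\hat V_z\Rightarrow\Omega^{-1}$. Also
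\[
\lambda/\omega^\star=\as\hat y=\log(T/N)+O_p(\log L).
\]
Finally, $N/\tilde\Lambda(\tilde y)\to_p1$, so the normalization is asymptotically $\G$-measurable. Part (c) follows from \eqref{eq:rep} and \eqref{eq:clt}. \qed

\subsection{Proof of Theorem~\ref{th:rate}}\label{ap:rate}

\emph{Part (a).}
Take any sequence of models with $\beta\in\mathcal B_T$. On the dates with $|s_t|\le1$ we have $\Fb_t(\hat y)\asymp e^{-\as\hat y}$. With \eqref{eq:lln} and \eqref{eq:tight}, this gives $N\asymp TL^{-2}e^{-\as\hat y}$.

The same dates bound $\Gamma(\hat y)$ from below. The constant function and the coordinates of $Y$ are linearly independent on $[-1,1]$. Hence, for all $e=(e_0,e_z')'$,
\[
e'\Gamma(\hat y)e\ \ge\ \frac N{K_T}\Big\{(e_0+e_z'z^\star)^2+\frac{\|e_z\|^2}{L^2}\Big\}.
\]
Under either threshold rule, it follows that
\begin{equation}\label{eq:V}
\|\hat V\|=O_p(L^2/N).
\end{equation}

Under (B) with $\kappa_T=1$, \eqref{eq:yhat} gives $N\asymp e^{2b\hat y}$. Thus $e^{(\as+2b)\hat y}\asymp T/L^2$ and $L/\sqrt N\asymp r_T$. Theorem~\ref{th:inf}(a) and \eqref{eq:V} give $\|\hat\beta-\beta\|=O_p(r_T)$. The sequence was arbitrary, so the bound is uniform.

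\emph{Part (b), Step 1: the models.}
Partition $\R^p$ into cubes $Q$ of side $1/L$, with centres $z_Q$. Define
\[
\alpha_Q=A(\beta_0^\circ+z_Q'\beta_z^\circ),\qquad y_Q=\frac{\log(T/L^2)}{\alpha_Q+2b},\qquad\delta_Q=e^{-by_Q}.
\]
If $z^*_{t-1}\in Q$, then $v_t=\theta_Q(\beta)'x_t^Q$, where
\[
\theta_Q(\beta)=(\beta_0+z_Q'\beta_z,\ \beta_z'/L)',\qquad x_t^Q=(1,\ L(z^*_{t-1}-z_Q)')'.
\]
Let $\mu\le1$ be a positive continuous function. Obtain $\bar\theta_Q(\beta)$ by rounding each coordinate of $\theta_Q(\beta)$ down to a multiple of $\mu(z_Q)\delta_Q$. Put $\bar\alpha_t=A(\bar\theta_Q(\beta)'x_t^Q)$.

Under $P_\beta$, let $\log l_t$ be positive, with hazard $\bar\alpha_t$ on $[0,y_Q)$ and hazard $\alpha_t$ on $[y_Q,\infty)$. Then
\[
\eta_t(y)=(\bar\alpha_t-\alpha_t)\one\{y<y_Q\},\qquad\log c_t=(\alpha_t-\bar\alpha_t)y_Q .
\]
The rounding changes the argument of $A$ by at most $(p+1)\mu(z_Q)\delta_Q$, and $\delta_Qy_Q\le1/b$. So \ref{M2} holds for a sufficiently small function $\mu$ that does not depend on $T$. The same formulas define $P_\beta$ outside $\mathcal B_T$.

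\emph{Step 2: an undetectable shift.}
Condition on the predictor path. The losses are then independent. In this step and the next, $\as$ and $r_T$ are evaluated at $\beta^\circ$. This changes $r_T$ by a factor $\asymp1$ uniformly on $\mathcal B_T$, which is harmless because $\varepsilon_T$ can be replaced by $\sqrt{\varepsilon_T}$.

Let $\delta^\star=r_T/L$. Let $\Delta$ have intercept $-3\varepsilon_Tr_Tz_j^\star$, $j$-th slope $3\varepsilon_Tr_T$, and all other slopes zero. We claim that for each fixed integer $i$,
\begin{equation}\label{eq:tv}
\frac1{|\mathcal B_T|}\int_{\mathcal B_T}\big\|P_{\beta+i\Delta}(\cdot\mid z)-P_\beta(\cdot\mid z)\big\|_{TV}\,d\beta=o_p(1).
\end{equation}

Put $d_Q=L\|z_Q-z^\star\|$. Then $\|\theta_Q(\Delta)\|\le3\varepsilon_T\delta^\star(1+d_Q)$. For the cubes visited by the path, $\alpha_Q\ge\as-K_T/L$, and
\[
\frac{\delta^\star}{\delta_Q}=\exp\Big\{-\frac{b\log(T/L^2)\,(\alpha_Q-\as)}{(\as+2b)(\alpha_Q+2b)}\Big\}
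\le K_Te^{-L(\alpha_Q-\as)_+/K_T}.
\]
By \eqref{eq:env}, $d_Q\le K_T\{1+L(\alpha_Q-\as)_+\}^2$ for these cubes. Hence $\delta^\star/\delta_Q\le K_T\exp(-\sqrt{d_Q}/K_T)$.

Let $\beta$ be uniform on $\mathcal B_T$. Each coordinate of $\theta_Q(\beta)$ is then a mixture of uniform variables on intervals of length at least $L^{-2}$. With probability tending to one, this length exceeds the rounding mesh of every visited cube. So the fraction of $\beta$ for which $\bar\theta_Q(\beta+i\Delta)\ne\bar\theta_Q(\beta)$ in some visited cube is at most
\[
K_T\sum_{Q\text{ visited}}\frac{\|\theta_Q(\Delta)\|}{\delta_Q}
\le\varepsilon_TK_T\sum_{\text{all }Q}(1+d_Q)e^{-\sqrt{d_Q}/K_T}=O_p(\varepsilon_T).
\]
The last sum is $O_p(1)$ because the points $Lz_Q$ form a unit lattice.

For the remaining $\beta$, the two laws of $\log l_t$ agree below $y_Q$. Above $y_Q$, they have exponential excesses whose rates differ by at most $K_T|x_t'\Delta|$. Here $|x_t'\Delta|\le3\varepsilon_T\delta^\star L\|z^*_{t-1}-z^\star\|$. Since $|\bar\alpha_t-\alpha_Q|\le K_T/L$, the probability of exceeding $y_Q$ is at most $K_Te^{-\alpha_Qy_Q}=K_TL^2/(T\delta_Q^2)$. With $Q(t)$ the cube containing $z^*_{t-1}$, the Kullback--Leibler divergence is therefore at most
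\[
\varepsilon_T^2K_T\,\frac{L^2}T\sum_tL^2\|z^*_{t-1}-z^\star\|^2\Big(\frac{\delta^\star}{\delta_{Q(t)}}\Big)^2=O_p(\varepsilon_T^2),
\]
by \eqref{eq:tight}. Pinsker's inequality proves \eqref{eq:tv}.

\emph{Step 3: conclusion.}
Let $E(\beta)=\{|\check\beta_j-\beta_j|\le\varepsilon_Tr_T\}$, and let $\bar P$ be the average of $P_\beta(E(\beta)\mid z)$ over $\mathcal B_T$. Since $L\|\Delta\|=o_p(1)$, translating $\mathcal B_T$ by $i\Delta$ changes this average by $o_p(1)$. By \eqref{eq:tv},
\[
\bar P=\frac1{|\mathcal B_T|}\int_{\mathcal B_T}P_\beta\big(E(\beta+i\Delta)\mid z\big)\,d\beta+o_p(1).
\]
The events $E(\beta+i\Delta)$, $i=1,\dots,n$, are disjoint. Summing over $i$ gives $n\bar P\le1+o_p(1)$ for every $n$. Hence $\bar P\to_p0$, and bounded convergence removes the conditioning. \qed

\subsection{Proof of Theorem~\ref{th:sel}}\label{ap:sel}

Under either rule, $\hat\beta$ is consistent and $\hat V=o_*(1)$. So all active predictors are selected with probability tending to one. For inactive $j$, Theorem~\ref{th:inf}(a) gives
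\begin{equation}\label{eq:tupper}
|\hat\beta_j|/\hat V_{jj}^{1/2}=O_p(1+\sqrt Ne^{-b\hat y}).
\end{equation}
Under (B) this is $O_p(1)$, which proves (a).

We turn to (b). By \eqref{eq:couple}, $v^\star$ converges in law to $\beta_0+\max\beta_z'J$, which has a density. So $\pi$ exists, and the formula for $\Pi=0$ is the reflection principle. By \eqref{eq:ytilde} and \eqref{eq:yhat},
\begin{equation}\label{eq:power}
L^{-1}\log\big(\sqrt Ne^{-b\hat y}\big)=\frac a2\Big(1-\frac{\alpha_c}{\as}\Big)+o_p(1).
\end{equation}
Together with \eqref{eq:tupper}, this gives $P\{\as<\alpha_c,\ \hat{\mathcal A}\ne\mathcal A\}\to0$. To finish, it suffices by \eqref{eq:power} to show that for each inactive $j$,
\begin{equation}\label{eq:tlower}
|\hat\beta_j|/\hat V_{jj}^{1/2}\ \ge\ \frac{\sqrt Ne^{-b\hat y}}{K_TL^2}-K_T .
\end{equation}

Apply Lemma~\ref{le:lln} to the coordinates of $d(\alpha_t)x_t$ and integrate against $e^{-bs}\,ds$, as in \eqref{eq:lln}. By \ref{M4},
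\[
S_1(\hat y)=e^{-b\hat y}\Big\{\sum_t\Fb_t(\hat y)\,\omega_t\,x_t\,\varphi(v_t)+o_*(N)\Big\}.
\]
So $\bar H^{-1}S_1(\hat y)=e^{-b\hat y}\{\psi+o_*(1)\}$, where $\psi$ is the coefficient vector of the least squares regression of $\varphi(v_t)$ on $x_t$ with weights $\Fb_t(\hat y)\omega_t$.

Expand $\varphi$ around $v^\star$. The constant and linear terms are fitted exactly by the intercept and the active predictors, so they contribute nothing to $\psi_j$. By \eqref{eq:tight} and \eqref{eq:gibbs}, the cubic remainder contributes $O_p(\lambda^{-2})$, and
\[
\lambda\psi_j\Rightarrow\tfrac12\,\varphi''\big(\beta_0+\max\beta_z'J\big)\,\Xi_j .
\]
Here $\Xi_j$ is the coefficient of $Y_j$ in the $L^2(\nu)$ regression of $(\beta_z'Y)^2$ on $(1,Y)$. The first factor is almost surely non-zero, by \ref{M4}. We show that $\Xi_j$ is too.

Let $Y_{-j}$ collect the other coordinates, and let $\mathsf e$ be the residual of $(\beta_z'Y)^2$ on $(1,Y_{-j})$ in $L^2(\nu)$. By the Frisch--Waugh theorem, $\Xi_j$ is a positive multiple of $\int\mathsf e\,Y_j\,d\nu$. The residual $\mathsf e$ is not identically zero. Indeed, affine functions of $Y$ have quadratic variation linear in time, whereas $(\beta_z'Y)^2=\varsigma^2R^2$ does not.

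Since $\beta_j=0$, both $\nu$ and $\mathsf e$ are functions of $Y_{-j}$. Also, by \eqref{eq:Y}, $Y_j$ is a linear function of $Y_{-j}$ plus an independent non-degenerate two-sided Brownian motion $W$. Given $Y_{-j}$, the variable $\int\mathsf e\,Y_j\,d\nu=\int\mathsf e\,W\,d\nu$ is thus Gaussian, with variance proportional to
\[
\int_0^\infty\Big(\int_s^\infty\mathsf e\,d\nu\Big)^2ds+\int_{-\infty}^0\Big(\int_{-\infty}^s\mathsf e\,d\nu\Big)^2ds>0 .
\]
Hence $\Xi_j\ne0$ almost surely, and $|\psi_j|\asymp1/L$.

In \eqref{eq:exp}, the $j$-th coordinate of $\bar H^{-1}S(\hat y)$ is $O_p(\hat V_{jj}^{1/2})$, by \eqref{eq:score}. By \eqref{eq:V}, $\hat V_{jj}^{1/2}=O_p(L/\sqrt N)$. This proves \eqref{eq:tlower} and the theorem. \qed

\end{document}
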